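# A Direct Proof of the Complete Memory Approximation Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stiles, Sandberg, and Ghosh showed that a complete memory followed by a sum of exponentials can approximate any continuous, causal, time-invariant discrete-time system, uniformly over inputs with values in a fixed cube and over any finite time interval. Their proof leaves the approximation itself to the Stone–Weierstrass theorem. This paper gives a one-page proof that uses no approximation or extension theorem. One finite covering selects the memory units, a nearest-point rule selects finitely many test inputs, and the responses to those inputs are averaged with binomial weights. The variance of the binomial distribution bounds the error. The hypotheses are unchanged, and the network obtained has nonnegative integer hidden weights and a single shared bank of memory units.**

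***Index Terms*—Approximation theory, Bernstein polynomials, complete memory, discrete-time systems, neural networks, nonlinear systems.**

## I. Introduction

Many families of feedforward networks can approximate continuous functions of finitely many variables. To model a dynamic system, such a network must also receive information about the past of the input. A common arrangement has two stages: a bank of memory units encodes the past, and a memoryless network acts on their current outputs.

Stiles, Sandberg, and Ghosh [1] gave four conditions under which a family of memory units, linear or not, is adequate for this purpose. They called such a family a *complete memory*. Their main theorem concerns inputs with values in $[0,1]^n$ and a finite time interval. It says that every continuous, causal, time-invariant system is then uniformly approximable by sums of exponentials of linear combinations of memory outputs.

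The proof in [1] checks the hypotheses of the Stone–Weierstrass theorem, so the approximation takes place inside a cited result. *This paper proves the full theorem by writing down the network and estimating its error.* Apart from elementary facts about compact sets, the proof needs only the triangle inequality and the variance of a binomial random variable.

Section II reviews earlier arguments and credits the ideas used here. Section III states the theorem and derives its consequences. Section IV treats a linear and a nonlinear memory, and Section V compares the proofs. The whole proof of the theorem is in the Appendix and can be read directly after the statement.

## II. Two-Stage Networks and the Density Step

Approximation by linear dynamics followed by a static nonlinearity was studied by Boyd and Chua [2] and by Sandberg [3]. Nonlinear first stages appear in [1], and later in [4] and [5]. The standard method in this literature is to regard the system as a function on a compact set of input histories and apply the Stone–Weierstrass theorem.

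A complete argument along these lines includes a proof of that theorem. The usual one is Stone's lattice argument [6], [7]. De Branges [8] gave a proof by duality. The shortest elementary proofs known to me are those of Brosowski and Deutsch [9] and Ransford [10], which build approximate step functions of the form $(1-h^r)^{k^r}$.

Closest in outline to the present proof is a folklore route: embed the compact set in a cube by means of separating functions, extend the target by Tietze's theorem, and apply the multivariate Weierstrass theorem. Here finitely many memory units need not give an embedding. For example, the maps that delay a signal and then apply $z\mapsto\max(z-r,0)$, with $0<r<1$, form a complete memory, yet any finitely many of them vanish on all sufficiently small inputs. That route therefore needs an infinite product or an approximate factorization, in addition to the two theorems it cites.

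The observation behind this paper is that the target need be neither factored nor extended. A Bernstein polynomial requires only one number at each grid point. It is enough to use the system's response to an input whose encoding is nearest to that point.

The separate ingredients are classical. Binomial averaging is due to Bernstein [11]. Bounding an oscillation by a small constant plus a quadratic term is the basic device of Korovkin theory [7], [12]; see [13] for a version with separating functions. Taking values from nearest points goes back at least to Whitney's extension method [14], and the factor-two inequality used below is familiar from minimum-distance estimation. Ritter [15], among others, used the correspondence between polynomials and exponential networks. The reduction to a single time instant is from [1]. What is offered here is the proof obtained by combining them, which I have not seen elsewhere.

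## III. Complete Memory Approximation Theorems

Let $R$ be the set of real sequences indexed by $t=0,1,2,\dots$, and let $X$ consist of those with values in $[0,1]$. An input is an $n$-tuple $x=(x_1,\dots,x_n)\in X^n$. For an integer $\beta\ge0$, the delay $T_\beta$ is given by $(T_\beta x)(t)=x(t-\beta)$ for $t\ge\beta$ and $(T_\beta x)(t)=0$ otherwise. All norms $\|\cdot\|$ are Euclidean.

A map $M:X^n\to R$ is *causal* if $(Mx)(t)$ depends only on $x(0),\dots,x(t)$. It is *time-invariant* if $MT_\beta=T_\beta M$ for all $\beta$. It is *continuous* if, for each $x$, $\sup_t|(Mx)(t)-(My)(t)|\to0$ as $\sup_t\|x(t)-y(t)\|\to0$.

*Definition 1 ([1]):* A set $B$ of continuous maps from $X$ to $R$ is a *complete memory* if the following hold.

- **(P1)** There is a constant $C$ with $|(bx)(t)|\le C$ for all $b\in B$, $x\in X$, and $t$.
- **(P2)** If $x,y\in X$ differ at some time $t_1\le t$, then $(bx)(t)\ne(by)(t)$ for some $b\in B$.
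- **(P3)** $(bT_\beta x)(t)=(bx)(t-\beta)$ for all $b\in B$, $x\in X$, and $0\le\beta\le t$.
- **(P4)** Each $b\in B$ is causal.

*Theorem 1:* Let $f:X^n\to R$ be continuous, causal, and time-invariant, let $B$ be a complete memory, let $\epsilon>0$, and let $t_f$ be a positive integer. There are positive integers $m$ and $p$, units $b_1,\dots,b_m\in B$, real numbers $a_j$, and nonnegative integers $c_{ijk}$ such that the map

$$(gx)(t)=\sum_{j=1}^{p}a_j\exp\left(\sum_{i=1}^{n}\sum_{k=1}^{m}c_{ijk}\,(b_kx_i)(t)\right)\tag{1}$$

satisfies

$$|(fx)(t)-(gx)(t)|<\epsilon\qquad\text{for all }x\in X^n\text{ and }0\le t<t_f.\tag{2}$$

See the Appendix for the proof. Theorem 1 of [1] allows real weights $c_{ijk}$ and units $b_{ijk}$ depending on all three indices, so it follows on setting $b_{ijk}=b_k$. The shared bank of units, obtained separately in [1, Corollary 1], is already present in (1).

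The next three corollaries, and the ideas of their proofs, are from [1]. They are included to show that the passage to other readouts, to unbounded time, and to the converse remains short. A *general two-stage map* has the form

$$(gx)(t)=\gamma\Big(\big((b_kx_i)(t)\big)_{i\le n,\;k\le m}\Big),\qquad b_k\in B,\quad\gamma:\mathbb R^{nm}\to\mathbb R.\tag{3}$$

*Corollary 1:* For each $d$, let $\Gamma_d$ be a class of functions that can approximate every continuous function on $\mathbb R^d$ uniformly on compact sets. Under the hypotheses of Theorem 1, some map (3) with $\gamma\in\Gamma_{nm}$ satisfies (2).

*Proof:* Apply Theorem 1 with $\epsilon/2$. The right side of (1) is a continuous function of the memory outputs, which lie in $[-C,C]^{nm}$. Approximate it on that cube to within $\epsilon/2$. ∎

Let $W_{t,r}x$ agree with $x$ at times in $[t-r,t]$ and vanish at other times. The map $f$ has *approximately finite memory* if for each $\epsilon>0$ there is a positive integer $r$ with $|(fx)(t)-(fW_{t,r}x)(t)|<\epsilon$ for all $x$ and $t$.

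*Corollary 2:* Let $f$, $B$, and $\epsilon$ be as in Theorem 1, and let $f$ have approximately finite memory. There are $r$ and a map $g$ of the form (1) such that

$$|(fx)(t)-(gW_{t,r}x)(t)|<\epsilon\qquad\text{for all }x\in X^n\text{ and all }t\ge0.$$

One may instead take $g$ as in Corollary 1.

*Proof:* Choose $r$ for the tolerance $\epsilon/2$, and then $g$ for the tolerance $\epsilon/2$ and $t_f=r+1$. Put $w=W_{t,r}x$. It suffices to show that $|(fw)(t)-(gw)(t)|<\epsilon/2$. For $t\le r$ this holds by the choice of $g$. For $t>r$ we have $w=T_{t-r}u$ for some $u\in X^n$. By time invariance and (P3), the difference equals $|(fu)(r)-(gu)(r)|<\epsilon/2$. ∎

*Corollary 3:* Let $B$ be a set of continuous maps from $X$ to $R$ satisfying (P1), (P3), and (P4). Maps of the form (3) achieve (2) for every continuous, causal, time-invariant $f$, every $\epsilon>0$, and every $t_f$ if and only if $B$ is a complete memory.

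*Proof:* Theorem 1 gives sufficiency. Suppose that (P2) fails for $x,y,t_1,t$, and let $f$ delay the first input channel by $t-t_1$. At time $t$, every map (3) takes the same value on $(x,0,\dots,0)$ and $(y,0,\dots,0)$, while $f$ takes the values $x(t_1)$ and $y(t_1)$. One of the two errors is at least $|x(t_1)-y(t_1)|/2>0$. ∎

The direct proof also shows that everything but the output weights can be fixed before the system is known. Let $K$ be the set of inputs that vanish from time $t_f$ on, identified with $[0,1]^{nt_f}$. Put $F(u)=(fu)(t_f-1)$ and

$$\omega_f(\delta)=\sup\{|F(u)-F(v)|:u,v\in K,\ \|u-v\|\le\delta\}.$$

*Corollary 4:* Fix a complete memory $B$, positive integers $n$ and $t_f$, and $\delta>0$. One can fix the $b_k$ and $c_{ijk}$ in (1), and finitely many test inputs in $K$, so that the following holds. For every continuous, causal, time-invariant $f$ there are weights $a_j$ with

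$$|(fx)(t)-(gx)(t)|\le2\omega_f(\delta)\qquad\text{for all }x\in X^n\text{ and }0\le t<t_f.$$

The $a_j$ are fixed linear combinations of the values of $F$ at the test inputs.

This corollary is proved after the theorem in the Appendix.

## IV. Examples

### A. A Linear Memory

The delays $T_0,T_1,\dots$ form a complete memory with $C=1$. Here the covering in the proof is unnecessary, since we may take $b_k=T_{k-1}$ for $1\le k\le t_f$. The encoding $\varphi$ of the Appendix then applies $z\mapsto e^{z-1}$ to each coordinate of $u$, so $\|u-v\|\le e\|\varphi(u)-\varphi(v)\|$.

If $F$ has Lipschitz constant $\Lambda$, then (5), (6), and the Cauchy–Schwarz inequality bound the error for $t<t_f$ by

$$e\Lambda\sqrt{nt_f/N},$$

for a network with at most $(N+1)^{nt_f}$ hidden units. No optimality is claimed for this rate. See [15] and [16] for estimates based on finer polynomial approximation.

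### B. A Nonlinear Memory

A habituation unit [1] sends $x\in X$ to the sequence $h$ given by

$$h(t)=\big(1-\alpha\tau-\tau x(t)\big)h(t-1)+\alpha\tau,\qquad h(-1)=1,$$

where $\alpha,\tau>0$ and $\alpha\tau+\tau<1$. Consider the units with $\alpha\tau=1-2\tau$ and $0<\tau<1/2$, which are the ones used at the end of the separation argument in [1]. They already form a complete memory, as a short calculation shows. Their recursion is

$$h(t)=\tau\big(2-x(t)\big)h(t-1)+1-2\tau.$$

It is causal, keeps $h$ in $[0,1]$, and leaves $h=1$ fixed under zero input. This gives (P4), (P1), and (P3). For two inputs, $|\Delta h(t)|\le2\tau|\Delta h(t-1)|+\tau|\Delta x(t)|$, which gives continuity because $2\tau<1$.

For (P2), put $z=(1-h)/\tau$. Then $z(-1)=0$ and

$$z(t)=x(t)+\tau\big(2-x(t)\big)z(t-1),$$

so $z(t)\to x(t)$ as $\tau\to0$ for each fixed $t$. Let $t_2$ be the last time up to $t$ at which two given inputs differ. For small $\tau$, their states differ at $t_2$. From then until $t$, both states are updated by the same affine maps, each with nonzero slope. Hence they still differ at $t$.

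## V. Discussion

The argument of [1] is brief if the Stone–Weierstrass theorem is granted, but that theorem contains the whole difficulty. The table therefore compares complete proofs. Every row uses compactness of the input cube and the same time shift. The first four also require checking that the exponential sums form a separating algebra.

| Density argument | Facts imported | Remaining work |
|---|---|---|
| Stone [6], [7] | Polynomial approximation of the absolute value | Show that the closure is an algebra and a lattice; interpolate at two points; take two nested coverings |
| De Branges [8] | Hahn–Banach, Riesz representation, Banach–Alaoglu, Krein–Milman | Analyze an extreme annihilating measure |
| Brosowski–Deutsch [9] | Bernoulli's inequality | Estimate step polynomials from both sides; cover to separate a point from a closed set; cover again to separate two closed sets; sum over level sets |
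| Ransford [10] | Zorn's lemma, Bernoulli's inequality | Find a minimal closed set carrying the approximation error; split it; estimate step polynomials; patch two approximants to reach a contradiction |
| This paper | Binomial variance | One covering, one triangle inequality, one average |

The present proof has no intermediate approximation problem and never passes to a uniform closure. Its one degree parameter is set by the inequality $N\ge2Ld/\epsilon$, and it ends with a formula for the network that is linear in the sampled responses.

Nor is the Stone–Weierstrass theorem being used implicitly. Steps 1–3 below work on any compact space. If the $\varphi_b$ are replaced by the $[0,1]$-valued members of a separating algebra of continuous real functions containing the constants, those steps prove that the algebra is dense.

The construction is not an efficient design method. It may use $(N+1)^{nm}$ hidden units, and for a general complete memory the covering gives no bound on $m$ or $L$. Such bounds require quantitative information about the system and the memory, as in Section IV-A.

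## Appendix

*Proof of Theorem 1:* Put $t_0=t_f-1$. Let $K$ be the set of inputs in $X^n$ that vanish after time $t_0$, identified with the compact cube $[0,1]^{nt_f}$. For $u\in K$ and $b\in B$, define

$$F(u)=(fu)(t_0),\qquad\varphi_b(u)=\Big(e^{(bu_i)(t_0)-C}\Big)_{i=1}^{n}.$$

These functions are continuous on $K$. By (P1), $\varphi_b$ has values in $[0,1]^n$. By (P2), if $u\ne v$, then $\varphi_b(u)\ne\varphi_b(v)$ for some $b$.

*Step 1: Choose the memory units.* For $b\in B$ and $\lambda>0$, consider the open set of pairs $(u,v)\in K\times K$ with

$$|F(u)-F(v)|<\epsilon/2+\lambda\|\varphi_b(u)-\varphi_b(v)\|^2.$$

A pair with $u=v$ lies in all these sets. A pair with $u\ne v$ lies in one of them, since we can take $b$ separating $u$ from $v$ and then $\lambda$ large. Hence finitely many of the sets cover $K\times K$. Let $b_1,\dots,b_m$ be their units and $L$ the largest of their constants. With $d=nm$ and $\varphi=(\varphi_{b_1},\dots,\varphi_{b_m}):K\to[0,1]^d$, we have

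$$|F(u)-F(v)|<\epsilon/2+L\|\varphi(u)-\varphi(v)\|^2\qquad\text{for all }u,v\in K.\tag{4}$$

*Step 2: Choose the test inputs.* Fix an integer $N\ge2Ld/\epsilon$. For each point $s$ of the grid $\{0,1/N,\dots,1\}^d$, choose $v_s\in K$ minimizing $\|\varphi(v)-s\|$ over $v\in K$. Then, for every $u\in K$,

$$\|\varphi(u)-\varphi(v_s)\|\le\|\varphi(u)-s\|+\|s-\varphi(v_s)\|\le2\|\varphi(u)-s\|.\tag{5}$$

*Step 3: Average.* Define the polynomials

$$P_s(y)=\prod_{l=1}^{d}\binom{N}{Ns_l}y_l^{Ns_l}(1-y_l)^{N-Ns_l},\qquad q(y)=\sum_sF(v_s)P_s(y).$$

For $y\in[0,1]^d$, toss $d$ coins independently $N$ times each, the $l$th showing heads with probability $y_l$. Then $P_s(y)$ is the probability that the vector of relative frequencies of heads is $s$. The $l$th frequency has mean $y_l$ and variance $y_l(1-y_l)/N\le1/(4N)$. Thus

$$P_s(y)\ge0,\qquad\sum_sP_s(y)=1,\qquad\sum_sP_s(y)\|y-s\|^2\le\frac{d}{4N}.\tag{6}$$

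For $u\in K$ and $y=\varphi(u)$, (4)–(6) give

$$\begin{aligned}|F(u)-q(y)|&\le\sum_sP_s(y)\,|F(u)-F(v_s)|\\&<\frac\epsilon2+4L\sum_sP_s(y)\|y-s\|^2\le\frac\epsilon2+\frac{Ld}{N}\le\epsilon.\end{aligned}\tag{7}$$

*Step 4: Read off the network.* With the variables ordered as in $\varphi$, set

$$(gx)(t)=q\Big(\big(e^{(b_kx_i)(t)-C}\big)_{i,k}\Big).\tag{8}$$

Under this substitution a monomial $\prod_{i,k}y_{ik}^{\nu_{ik}}$ becomes a constant times $\exp\big(\sum_{i,k}\nu_{ik}(b_kx_i)(t)\big)$. So $g$ has the form (1), with every $c_{ijk}$ in $\{0,\dots,N\}$.

Given $x\in X^n$ and $0\le t\le t_0$, let $u\in K$ agree with $T_{t_0-t}x$ up to time $t_0$. Causality and time invariance give $(fx)(t)=F(u)$. Likewise, (P3) and (P4) give $(b_kx_i)(t)=(b_ku_i)(t_0)$, so $(gx)(t)=q(\varphi(u))$. Now (7) is (2). ∎

*Proof of Corollary 4:* Step 1 uses only that $|F(u)-F(v)|$ is continuous on $K\times K$ and vanishes when $u=v$. Repeat Steps 1 and 2 with $\|u-v\|$ in its place and $\delta$ in place of $\epsilon$. The resulting $b_k$, $N$, and $v_s$ do not depend on $f$, and the calculation in (7) gives

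$$\sum_sP_s(\varphi(u))\,\|u-v_s\|<\delta\qquad\text{for all }u\in K.$$

The rest is the usual modulus-of-continuity estimate for positive operators [17]. Dividing the segment from $u$ to $v_s$ into pieces of length at most $\delta$ shows that

$$|F(u)-F(v_s)|\le\big(1+\|u-v_s\|/\delta\big)\,\omega_f(\delta).$$

Averaging gives $|F(u)-q(\varphi(u))|\le2\omega_f(\delta)$. Apply Step 4, with one hidden unit for each exponent in $\{0,\dots,N\}^d$. The coefficients of $q$, and hence the $a_j$, are fixed linear combinations of the numbers $F(v_s)$. ∎
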